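\documentclass[preprint,12pt]{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A.\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{+}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
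\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Optimal drift control on a prescribed probability space for one-dimensional reflected McKean--Vlasov equations with Poisson jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the drift control of a one-dimensional reflected McKean--Vlasov equation with Poisson jumps and a compact action set. Lu and Wang obtained an optimal relaxed control on a probability space produced by their proof. We show that the same minimum is attained, by a relaxed feedback control, on every prescribed stochastic basis for which the initial value of the diffusion coefficient is nonzero on each atom of the initial $\sigma$-field. In particular, if the diffusion coefficient at time zero does not vanish at the atoms of the initial law, there is an optimal control adapted to the initial state and the noise. We assume continuity, growth and moment conditions, a $1/2$-H\"older type condition in the state for the noise coefficients, and a bound on order-reversing jumps. These assumptions are weaker than those of Lu and Wang, and include neither convexity nor ellipticity. Under a Roxin type condition the optimal control can be taken strict. When the noise coefficients do not depend on the law, the diffusion coefficient is Lipschitz and the L\'evy measure is finite, the condition on the basis is also necessary for attainment for all drifts and costs.
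\end{abstract}
\end{frontmatter}

\section{Introduction}

In a McKean--Vlasov equation the law of the solution enters the coefficients. Such equations go back to McKean \cite{McKean} and describe one member of a large, weakly interacting population \cite{Sznitman}. Their optimal control is the problem of a planner who steers the whole population.

The general route to the existence of optimal controls is the compactification method of El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{ENJ} and Haussmann and Lepeltier \cite{HL}. Lacker \cite{Lacker17} obtained optimal relaxed and feedback controls for McKean--Vlasov diffusions in this way. These controls are weak: the probability space is part of the solution, and the control may use randomness that is not contained in the driving noise. Djete, Possama\"i and Tan \cite{DPT} proved, for Lipschitz coefficients, that controls adapted to the noise give the same infimum. Attainment by such controls is a separate question. It is usually deduced from convexity, as in Carmona and Delarue \cite{CD} and, recently, Ouyang and Pham \cite{OP}, or from uniform ellipticity, through the theorems of Zvonkin \cite{Zvonkin} and Veretennikov \cite{Ver}. For degenerate equations, Grube \cite{Grube} constructs strong solutions with given marginals from a restricted form of pathwise uniqueness. All these arguments pass through a uniqueness property.

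Reflection is the standard way to keep a state, such as a reserve or a workload, inside a domain. Shao \cite{Shao} studied the dynamic programming equation for reflected McKean--Vlasov control, and Laayoun and Missaoui \cite{LM} applied compactification to reflected diffusions. For mean field games, Bo, Wang and Yu \cite{BWY} treated reflected states with interaction through the controls. Liang, Yu and Zhang \cite{LYZ} obtained weak equilibria in feedback form for reflected jump diffusions with bounded coefficients and finitely many jumps.

The work closest to ours is that of Lu and Wang \cite{LW}, where earlier results for continuous paths are also reviewed. They consider a reflected McKean--Vlasov equation on the half-line, with Poisson jumps and a controlled drift. Their main result \cite[Theorem 3.1]{LW} gives a weak optimal relaxed control. It assumes Lipschitz coefficients, fourth moments of the jumps, and two continuity properties of the expected reflection cost. It does not say whether a controller who is handed the noise can achieve the optimum. Since the noise may degenerate and the costs need not be convex, the uniqueness arguments above are not available.

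This paper answers that question, under weaker assumptions on the data (Assumptions (A.1)--(A.4) below). Let $\xi$ be the initial state, $\lambda$ its law and $\sigma$ the diffusion coefficient. First, we prove that the weak minimum is attained by a relaxed feedback control on every stochastic basis such that
\begin{equation}\label{eq:N}
\sigma(0,\xi,\lambda)\neq0\quad\text{a.s. on every atom of }(\cF_0,\Prob)
\tag{N}
\end{equation}
(Theorem \ref{thm:main}). Thus one uniform random variable drawn at time zero always suffices. No extra randomness is needed if $\lambda$ has no atoms, or if $\lambda=\delta_x$ and $\sigma(0,x,\delta_x)\ne0$, however the noise degenerates later. Second, for problems without dependence on the law, \eqref{eq:N} can be dropped (Corollary \ref{cor:classical}). Third, under a Roxin type condition these controls can be taken strict (Corollary \ref{cor:strict}). Finally, suppose that the noise coefficients do not depend on the law, $\sigma$ is Lipschitz and the L\'evy measure is finite. Then every basis that violates \eqref{eq:N} carries a problem with no optimal relaxed control (Theorem \ref{thm:sharp}). The results use the order of the real line and the fact that only the drift is controlled, and we claim nothing outside this setting.

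The main step is Theorem \ref{thm:real}. For an equation with a merely Borel drift, it realizes the marginals of any weak solution by a solution adapted to the given data, under the same condition on the atoms. Several ingredients are borrowed. The reduction to feedback controls uses the concatenation method of Brunick and Shreve \cite{BS}, extended to jumps by Larsson and Long \cite{LL}. Taking the maximum and the minimum of two solutions is a classical device; see Le Gall \cite{LeGall}, and \cite{DFFN,Dianetti} for its use in submodular mean field games. Our estimates use the functions of Yamada and Watanabe \cite{YW}, as Fu and Li \cite{FuLi} and Li and Pu \cite{LiPu} do for equations with jumps. Comparison arguments can give strong solutions without uniqueness, as in Butkovsky and Gallay \cite{BG}, but they do not prescribe the marginals. Moreover, comparison fails here, because a jump may reverse the order of two solutions. We use instead a Baire category argument, in the manner of Cellina \cite{Cellina} and De Lellis and Sz\'ekelyhidi \cite{DS} for differential inclusions. The perturbation that it requires is, to our knowledge, new. It sorts four copies of the solution, in a direction determined by conditional medians.

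Section 2 formulates the problem and lists the assumptions. Section 3 contains the results and their proofs. Standard tools are stated in the appendix.

\section{Preliminaries and Problem Formulation}

Fix $T>0$, an action set $A$ and an initial law $\lambda$ on $\Rp$. The space $\cP_2(\Rp)$ carries the quadratic Wasserstein distance $\cW_2$, and $\|\mu\|=(\int y^2\mu(dy))^{1/2}$. Spaces of c\`adl\`ag paths carry the Skorokhod topology. The letter $C$ denotes constants that do not depend on the control.

\subsection{The Skorokhod Reflection Problem}

Let $Y\in D([0,T],\R)$ with $Y_0\ge0$. There is exactly one pair of c\`adl\`ag paths $(X,K)$ such that $X=Y+K\ge0$, $K$ is nondecreasing, $K_0=0$ and $\int_0^T\1_{\{X_t>0\}}dK_t=0$. It is given by
\begin{equation}\label{eq:sk}
K_t=\sup_{s\le t}Y_s^-,\qquad X_t=Y_t+K_t .
\end{equation}
We call $K$ the reflecting process of $X$. The map $Y\mapsto(X,K)$ is Lipschitz for the uniform norm and commutes with time changes, so it is continuous for the Skorokhod topology. Moreover, $X_t=(X_{t-}+\Delta Y_t)^+$ and $|X_t-X_s|\le2\sup_{s\le v\le t}|Y_v-Y_s|$.

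\subsection{Probability Space and Jump Noise}

Let $\nu$ be a L\'evy measure on $R_0=\R\setminus\{0\}$, and let $d\ge1$.

\begin{definition}[Basis]
A basis is a filtered probability space $(\Omega,\cF,\{\cF_t\},\Prob)$ satisfying the usual conditions, together with an $\cF_0$-measurable variable $\xi$ of law $\lambda$, a $d$-dimensional $\{\cF_t\}$-Brownian motion $B$, and an $\{\cF_t\}$-Poisson random measure $N$ on $[0,T]\times R_0$ with intensity $dt\,\nu(dz)$.
\end{definition}

The noises $B$ and $N$ are then independent, and $\wt N$ denotes the compensated measure. A \emph{label} is an $\cF_0$-measurable variable $U$ with values in $[0,1]$. If no label is specified, $U=0$. The \emph{input} is
\[
W=(\xi,U,B,N).
\]
It takes values in a Polish space, with the vague topology for $N$. We write $W^t$ for the input stopped at $t$, and $\cG_t$ for $\sigma(W^t)$ augmented by the null sets. To construct a basis it is enough to find a filtration to which $W$ is adapted and such that the noise increments after each time $t$ are independent of the past. This property survives the usual augmentation.

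\subsection{Strict and Relaxed Controls}

The coefficients $b(t,x,\mu,a)\in\R$, $\sigma(t,x,\mu)\in\R^d$, $\gamma(t,x,\mu,z)\in\R$ and the real costs $f(t,x,\mu,a)$, $c(t,x,\mu)$, $g(x,\mu)$ are defined for $t\in[0,T]$, $x\in\Rp$, $\mu\in\cP_2(\Rp)$, $a\in A$ and $z\in R_0$.

\begin{definition}[Relaxed control]
A relaxed control $r$ consists of a basis, a predictable $\cP(A)$-valued process $q$, and adapted c\`adl\`ag processes $X\ge0$ and $K$, such that $\E\sup_tX_t^2<\infty$, $K$ is the reflecting process of $X$, and
\begin{equation}\label{eq:state}
\begin{aligned}
X_t={}&\xi+\int_0^t\!\int_Ab(s,X_s,\mu_s,a)\,q_s(da)\,ds+\int_0^t\sigma(s,X_s,\mu_s)\,dB_s\\
&+\int_0^t\!\int_{R_0}\gamma(s,X_{s-},\mu_s,z)\,\wt N(ds,dz)+K_t ,
\end{aligned}
\end{equation}
where $\mu_s$ is the law of $X_s$. We call $\mu=(\mu_t)$ the flow of $r$. The class of relaxed controls, on all bases, is $\cR$.
\end{definition}

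The state has no fixed jump times, so $\mu_s$ is also the law of $X_{s-}$, and the flow is $\cW_2$-continuous. The cost and the value are
\[
J(r)=\E\Big[\int_0^T\!\!\int_Af(t,X_t,\mu_t,a)\,q_t(da)\,dt+\int_0^Tc(t,X_t,\mu_t)\,dK_t+g(X_T,\mu_T)\Big],
\quad V=\inf_{r\in\cR}J(r).
\]

\begin{definition}[Strict, feedback and strong controls]
A relaxed control is strict if $q_t$ is a Dirac mass. It has the feedback $\hat q$, where $\hat q:[0,T]\times\Rp\to\cP(A)$ is Borel, if $q_t=\hat q(t,X_{t-})$ holds $dt\otimes\Prob$-a.e. It is strong if $(X,K,q)$ is adapted to the augmented filtration of $(\xi,B,N)$.
\end{definition}

We identify $q$ with the measure $q_t(da)dt$. Such measures form a compact metrizable space, in which convergence implies convergence of the integrals of bounded functions that are measurable in $t$ and continuous in $a$ \cite{ENJ}. An adapted random element of this space has a predictable disintegration \cite[Lemma 3.2]{Lacker15}.

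\subsection{Basic Assumptions}

The jumps that reverse the order of two points $x$ and $y$ are those with marks in
\[
\cI(t,x,y,\mu)=\big\{z:\ (x-y)\big(x+\gamma(t,x,\mu,z)-y-\gamma(t,y,\mu,z)\big)<0\big\}.
\]

\begin{assumption}[Action set and initial law]
The set $A$ is a nonempty compact metric space, and $\lambda$ has a finite moment of some order $p>2$.
\end{assumption}

\begin{assumption}[Regularity of the coefficients]
The functions $b$ and $\sigma$ are continuous. The function $\gamma$ is Borel, and is continuous in $(t,x,\mu)$ as a map into $L^2(\nu)$. There is a constant $L$ such that, for all $t,x,y,\mu$,
\begin{gather}
|\sigma(t,x,\mu)-\sigma(t,y,\mu)|^2+\|\gamma(t,x,\mu,\cdot)-\gamma(t,y,\mu,\cdot)\|_{L^2(\nu)}^2\le L|x-y|(1+|x-y|),\label{eq:holder}\\
\int_{\cI(t,x,y,\mu)}|\gamma(t,x,\mu,z)-\gamma(t,y,\mu,z)|\,\nu(dz)\le L|x-y|.\label{eq:cross}
\end{gather}
\end{assumption}

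\begin{assumption}[Growth conditions]
At every $(t,x,\mu,a)$,
\[
|b|+|\sigma|+\|\gamma\|_{L^2(\nu)}+\|\gamma\|_{L^p(\nu)}\le C(1+x+\|\mu\|).
\]
\end{assumption}

\begin{assumption}[Costs]
The functions $f,c,g$ are continuous, and $|f|+|g|\le C(1+x^2+\|\mu\|^2)$.
\end{assumption}

The last assumption is used only to obtain strict controls.

\begin{assumption}[Roxin type condition]
For all $(t,x,\mu)$, the set $\{(b(t,x,\mu,a),y):a\in A,\ y\ge f(t,x,\mu,a)\}$ is convex.
\end{assumption}

\begin{remark}\label{rem:compare}
The set $\cI$ is empty if $x=y$, and on $\cI$ the integrand in \eqref{eq:cross} exceeds $|x-y|$. Hence \eqref{eq:cross} implies
\begin{equation}\label{eq:rate}
\nu(\cI(t,x,y,\mu))\le L .
\end{equation}
For the same reason, \eqref{eq:cross} holds whenever $x\mapsto\gamma$ is uniformly Lipschitz in $L^2(\nu)$. Therefore Assumptions 1--4 of \cite{LW} imply \textnormal{(A.1)--(A.4)}, with $p=4$ and $\lambda$ a Dirac mass, and their Roxin condition implies \textnormal{(A.5)}. Condition \eqref{eq:cross} also holds if $x\mapsto x+\gamma$ is nondecreasing. No Lipschitz condition is imposed on $b$ or on the dependence on $\mu$.
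\end{remark}

\subsection{Well-definedness of the Control Problem}

The next observation removes the need for hypotheses on the expected reflection cost.

\begin{proposition}[Structure of the cost]\label{prop:cost}
Under \textnormal{(A.1)--(A.4)}, $J(r)$ is finite, and depends only on the flow of $r$ and on the occupation measure $\Theta(dt,dx,da)=\E[\delta_{X_t}(dx)q_t(da)]\,dt$.
\end{proposition}

\begin{proof}
This is clear for the terms with $f$ and $g$. Put $k_t=\E K_t$. Since $dK$ is carried by $\{X=0\}$,
\begin{equation}\label{eq:refcost}
\E\int_0^Tc(t,X_t,\mu_t)\,dK_t=\int_0^Tc(t,0,\mu_t)\,dk_t ,
\end{equation}
and the last integrand is continuous. Taking expectations in \eqref{eq:state} gives
\[
k_t=\int x\,(\mu_t-\lambda)(dx)-\int\1_{\{s\le t\}}b(s,x,\mu_s,a)\,\Theta(ds,dx,da).\qedhere
\]
\end{proof}

\section{Main Results and Proofs}

We begin with the compactness of $\cR$. The tightness argument is that of \cite{LW}. The limit is identified using only the continuity of the coefficients.

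\begin{lemma}[Uniform estimates and compactness]\label{lem:compact}
Assume \textnormal{(A.1)--(A.4)}. Then $\cR$ is nonempty, and every $r\in\cR$ satisfies
\begin{equation}\label{eq:mom}
\E\big[\sup_tX_t^p+K_T^p\big]\le C,\qquad\E|X_t-X_s|^2\le C|t-s| .
\end{equation}
Every sequence $r^n\in\cR$, with arbitrary labels, has a subsequence along which $(W^n,X^n,K^n,q^n)$ converges in law to the variables $(W,X,K,q)$ of some $r\in\cR$. Along this subsequence, $\sup_t\cW_2(\mu^n_t,\mu_t)\to0$ and $J(r^n)\to J(r)$.
\end{lemma}

\begin{proof}
\emph{Step 1: estimates.} Let $Y=X-K$. The inequalities of Burkholder--Davis--Gundy and Kunita \cite[Theorem 4.4.23]{App} give
\[
\E\sup_{s\le t}|Y_s|^p\le C+C\int_0^t\big(\E X_s^p+\|\mu_s\|^p\big)ds .
\]
The flow is bounded. So the same estimate, stopped when $X$ leaves a bounded set, shows by \eqref{eq:sk} and Gronwall's lemma that the left side is finite. Since $\|\mu_s\|^p\le\E X_s^p$, a second use of Gronwall's lemma gives the first bound in \eqref{eq:mom}. Doob's inequality now yields, for every stopping time $\tau\le T$,
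\begin{equation}\label{eq:incr}
\E\sup_{v\le\delta}|Y_{(\tau+v)\wedge T}-Y_\tau|^2\le C\delta .
\end{equation}
This implies the second bound.

\emph{Step 2: the limiting basis.} By \eqref{eq:incr} and Lemma \ref{lem:aldous}, $(W^n,Y^n,q^n)$ is tight. Passing to a subsequence and using Skorokhod's representation theorem, we may assume that it converges a.s. to some $(W,Y,q)$. Define $(X,K)$ by \eqref{eq:sk}. Then $(X^n,K^n)\to(X,K)$ a.s. By \eqref{eq:incr} and Fatou's lemma, $Y$ has no fixed jump in $(0,T]$. Hence $(X^n_t,K^n_t)\to(X_t,K_t)$ for every $t$, a.s. and, since $p>2$, in $L^2$. The flows are equicontinuous by \eqref{eq:mom}, so they converge uniformly.

Let $t_1,\dots,t_j\le t$. For each $n$, the noise increments after $t$ are independent of the input up to $t$, of $Y^n_{t_1},\dots,Y^n_{t_j}$, and of $q^n$ restricted to $[0,t]\times A$, taken jointly. All these variables converge a.s., so the independence holds in the limit. The filtration generated by $(W,Y,q)$ therefore defines a basis.

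\emph{Step 3: the equation.} Almost surely, $\sup_a|b(s,X^n_s,\mu^n_s,a)-b(s,X_s,\mu_s,a)|$ is bounded in $(n,s)$ and tends to zero for a.e. $s$. Together with $q^n\to q$, this gives the a.s. convergence of the drift integrals.

Let $M^n_t$ be the sum of the two stochastic integrals in the equation for $X^n$. It converges a.s. to
\[
M'_t=Y_t-\xi-\int_0^t\!\int_Ab(s,X_s,\mu_s,a)\,q_s(da)\,ds .
\]
Let $M_t$ be the sum of the stochastic integrals formed with the limiting variables. We must show that $M'_t=M_t$. Choose an orthonormal basis of $L^2(\nu)$ in $C_c(R_0)$, and let $\Pi_l$ be the projection onto its first $l$ vectors. Define $M^{n,l}_t$ and $M^{(l)}_t$ from $M^n_t$ and $M_t$ by freezing $(s,X_s,\mu_s)$ at the preceding point of the grid of mesh $T/l$, and replacing $\gamma$ by $\Pi_l\gamma$. These are finite sums, and $M^{n,l}_t\to M^{(l)}_t$ a.s. By Fatou's lemma, It\^o's isometry, continuity of the coefficients and uniform integrability,
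\[
\E|M'_t-M^{(l)}_t|^2\le\lim_n\E|M^n_t-M^{n,l}_t|^2=\E|M_t-M^{(l)}_t|^2 .
\]
The right side tends to zero as $l\to\infty$, by the isometry and dominated convergence. Thus \eqref{eq:state} holds.

\emph{Step 4: costs and existence.} The running cost converges a.s. for the same reason as the drift, and the terminal cost converges a.s. by continuity. Both are bounded in $L^{p/2}$. In \eqref{eq:refcost}, $k^n_t\to k_t$ for every $t$ and the integrands converge uniformly. Hence $J(r^n)\to J(r)$.

Finally, fix a constant action. Define $X^n$ recursively from \eqref{eq:state} and \eqref{eq:sk}, with $(s,X_s,\mu_s)$ frozen at the preceding point $s_n$ of the grid of mesh $T/n$. Steps 1--3 apply to these processes, because $X^n_{s_n}\to X_s$ at every continuity point of the limit $X$. The limit belongs to $\cR$.
\end{proof}

\begin{remark}\label{rem:law}
The approximation by $M^{(l)}$ shows that the validity of the equation on a time interval, for a given flow, depends only on the joint law of the processes on that interval. In particular, a solution of the form $X=\Phi(W)$ that is adapted to $\{\cG_t\}$ can be transferred to any basis whose input has the same law.
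\end{remark}

\subsection{Reduction to Feedback Controls}

Part (b) of the next lemma follows the method of \cite{BS}.

\begin{lemma}[Feedback controls]\label{lem:feedback}
Assume \textnormal{(A.1)--(A.4)}.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Let $r^n\in\cR$ all have the flow $\mu$, and let $\hat q$ be Borel. Suppose that
\[
\E\Big|\int_0^t\langle\phi,q^n_s-\hat q(s,X^n_s)\rangle\,ds\Big|\to0\qquad\text{for all }t\le T,\ \phi\in C(A).
\]
Then every limit in Lemma \ref{lem:compact} has the flow $\mu$ and the feedback $\hat q$.
\item For every $r\in\cR$ there is a feedback control with the same flow and the same cost.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose a bounded continuous function $\psi$ within distance $\eps$ of $\langle\phi,\hat q\rangle$ in $L^1(\mu_s(dx)ds)$. Replacing $\langle\phi,\hat q\rangle$ by $\psi$ changes the expectation by at most $\eps$, for each $n$ and for the limit. With $\psi$, the expectations converge. So the expectation for the limit is at most $2\eps$, and hence zero. Use countably many $t$ and $\phi$ to conclude.

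(b) Disintegrate $\Theta=\hat q(t,x)(da)\,\mu_t(dx)\,dt$. Let $(\phi_j)_{j\ge1}$ be dense in the unit ball of $C(A)$, and set
\[
\zeta_t=\big(2^{-j}\langle\phi_j,q_t-\hat q(t,X_t)\rangle\big)_{j\ge1}\in\ell^2 .
\]
Then $|\zeta_t|\le2$, and $\E[\zeta_t\mid X_t]=0$ for a.e. $t$. For $0<u<h$, let $0=t_0<t_1<\cdots$ be the partition of $[0,T]$ with interior points $u,u+h,u+2h,\dots$. Put $\Delta_i=\int_{t_i}^{t_{i+1}}\zeta_s\,ds$. For a.e. $u$,
\begin{equation}\label{eq:grid}
\sum_i\E\big|\E[\Delta_i\mid X_{t_i}]\big|\le2h+\sum_{i\ge1}\int_{t_i}^{t_{i+1}}\E|\zeta_s-\zeta_{t_i}|\,ds .
\end{equation}
The average over $u$ of the last sum is at most $\sup_{v\le h}\int_0^{T-v}\E|\zeta_{t+v}-\zeta_t|\,dt$. This tends to zero with $h$, by continuity of translations in $L^1$. Choose $u=u(h)$ so that the left side of \eqref{eq:grid} tends to zero.

Let block $i$ consist of $X$ on $[t_i,t_{i+1}]$, the increments of $K$ and $B$ there, and the restrictions of $N$ and $q$ to $(t_i,t_{i+1}]$. Build a new process by drawing the initial state from $\lambda$ and then the blocks in turn, block $i$ from its original conditional law given $X_{t_i}$. By induction, each block keeps its original law.

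Let $t\in[t_i,t_{i+1})$. Given the earlier blocks, the noise increments on $(t,t_{i+1}]$ have their usual law and are independent of the part of block $i$ up to $t$. Iterating over the later blocks shows that we have a basis. By Remark \ref{rem:law}, we obtain $r^h\in\cR$ with the flow $\mu$.

Under $r^h$, the variables $\Delta_i-\E[\Delta_i\mid X_{t_i}]$ are martingale differences bounded by $4h$. Their partial sums are therefore $O(\sqrt h)$ in $L^2$. With \eqref{eq:grid}, this gives $\E|\int_0^t\zeta_s\,ds|\to0$ under $r^h$. By (a), a limit of $r^h$ has the flow $\mu$ and the feedback $\hat q$. Its occupation measure is $\Theta$, so Proposition \ref{prop:cost} applies.
\end{proof}

\subsection{Rearrangement of Solutions}

Once a flow and a feedback are fixed, \eqref{eq:state} takes the form
\begin{equation}\label{eq:E}
dX_t=\beta(t,X_t)\,dt+\sigma(t,X_t)\,dB_t+\int_{R_0}\gamma(t,X_{t-},z)\,\wt N(dt,dz)+dK_t .
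\end{equation}
In this subsection and the next, $\lambda$, $\sigma$ and $\gamma$ satisfy (A.1)--(A.3) with no dependence on the law, and $\beta$ is any Borel function with $|\beta(t,x)|\le C(1+x)$. A solution is an adapted c\`adl\`ag process $X\ge0$ with $\E\sup_tX_t^2<\infty$ that satisfies \eqref{eq:E} with its reflecting process $K$. Solutions on $[0,T]$ start from $\xi$.

A solution jumps only at the points $(t,z)$ of $N$, and there
\begin{equation}\label{eq:jump}
X_t=\big(X_{t-}+\gamma(t,X_{t-},z)\big)^+,\qquad\Delta K_t=\big(X_{t-}+\gamma(t,X_{t-},z)\big)^- .
\end{equation}
We say that two solutions on the same basis \emph{cross} at $t$ if $N$ has a point $(t,z)$ with $z\in\cI(t,X^1_{t-},X^2_{t-})$. By \eqref{eq:rate}, crossings have intensity at most $L$, so they are finite in number.

\begin{lemma}[Tanaka formula]\label{lem:tanaka}
Let $X^1,X^2$ be solutions on $[s,T]$ on the same basis, and let $D=X^1-X^2$. Then
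\begin{equation}\label{eq:tanaka}
D_t^+=D_s^++\int_s^t\1_{\{D_{v-}>0\}}\,dD_v+\sum_{\substack{s<v\le t\\ v\text{ a crossing}}}|D_v| .
\end{equation}
This remains true if the two drifts are replaced by arbitrary square-integrable progressive processes.
\end{lemma}

\begin{proof}
Choose $\phi_n\in C^2(\R)$ vanishing on $(-\infty,0]$, with $\phi_n''$ supported in $(0,1/n)$, $\int\phi_n''=1$ and $0\le\phi_n''(y)\le1/(ny)$ for $y>0$. Then $0\le\phi_n'\le1$, $\phi_n(y)\to y^+$ and $\phi_n'(y)\to\1_{\{y>0\}}$. Apply It\^o's formula to $\phi_n(D)$. The first-order term converges in probability to the integral in \eqref{eq:tanaka}. The continuous second-order term is at most $LT/n$, by \eqref{eq:holder}. The remaining term is
\[
\sum_{s<v\le t}R_n(D_{v-},\Delta D_v),\qquad R_n(y,h)=\phi_n(y+h)-\phi_n(y)-\phi_n'(y)h .
\]
Each of the finitely many crossings contributes $|D_v|$ in the limit. At a point $(v,z)$ of $N$, write
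\begin{equation}\label{eq:yhk}
y=D_{v-},\qquad h=\gamma(v,X^1_{v-},z)-\gamma(v,X^2_{v-},z),\qquad k=\Delta K^1_v-\Delta K^2_v ,
\end{equation}
so that $\Delta D_v=h+k$. Suppose that $v$ is not a crossing. By \eqref{eq:jump}, both $y+h$ and $y+h+k$ are nonnegative if $y>0$, and nonpositive if $y\le0$. Thus $R_n(y,h)=0$ for $y\le0$. For $y>0$ we have $y+uh\ge(1-u)y$ for $u\in[0,1]$, so
\[
0\le R_n(y,h)=h^2\int_0^1(1-u)\phi_n''(y+uh)\,du\le\frac{h^2}{ny}.
\]
By \eqref{eq:holder}, the expected sum of these terms is at most $\frac Ln\,\E\int_s^T(1+|D_v|)\,dv$, which tends to zero. Finally, $R_n(y,h+k)-R_n(y,h)$ tends to zero by the sign property above, and is bounded by $2|k|$. Since $\sum|k|<\infty$, the sum of these differences tends to zero as well.
\end{proof}

\begin{lemma}[Sorting]\label{lem:sort}
Let $X^1,\dots,X^n$ be solutions on $[s,T]$ on the same basis. Let $\eps$ be an adapted c\`adl\`ag process with values in $\{-1,1\}$, and let $\rho$ be a stopping time with values in $(s,T]\cup\{\infty\}$. Suppose that
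\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\eps_sX^1_s\le\dots\le\eps_sX^n_s$;
\item for $s<t<\rho$, a pair with $X^i_{t-}\ne X^j_{t-}$ crosses at $t$ if and only if $\eps_t\ne\eps_{t-}$.
\end{enumerate}
Then there are solutions $Z^1,\dots,Z^n$ on $[s,T]$, with $Z^i_s=X^i_s$, such that $(Z^i_t)_i$ is a permutation of $(X^i_t)_i$ for every $t$, and $\eps_tZ^1_t\le\dots\le\eps_tZ^n_t$ for $t<\rho$.
\end{lemma}

\begin{proof}
First let $n=2$ and $D=X^1-X^2$. Define a predictable process $\iota$ by $\iota_t=\1_{\{\eps_{t-}D_{t-}>0\}}$ for $s<t\le\rho$, and $\iota_t=\iota_\rho$ for $t>\rho$. Put
\[
H_t=\int_s^t\iota_v\,dD_v,\qquad G_t=\eps_t(\eps_tD_t)^+ .
\]
We have $G_{t-}=\iota_tD_{t-}$ for $s<t\le\rho$. For $s<t<\rho$, (ii) and \eqref{eq:jump} show that $\eps_tD_t$ is either zero or of the same strict sign as $\eps_{t-}D_{t-}$. Hence $G_t=\iota_tD_t$, and $G$ and $H$ have the same jumps before $\rho$.

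Before $\rho$ there are no crossings between the finitely many jumps of $\eps$. Lemma \ref{lem:tanaka}, applied to $D$ or $-D$, shows that $G-H$ is constant between these jumps. Since $G_s=0$ by (i), we get $H=G$ on $[s,\rho)$. For $t\ge\rho$,
\[
H_t=G_{\rho-}+\iota_\rho(D_t-D_{\rho-})=\iota_tD_t .
\]
Thus $H_t=\iota_tD_t$ and $H_{t-}=\iota_tD_{t-}$ for all $t>s$.

Set $Z^1=X^1-H$ and $Z^2=X^2+H$. The pair $(Z^1_{t-},Z^1_t)$ equals $(X^1_{t-},X^1_t)$ if $\iota_t=0$, and $(X^2_{t-},X^2_t)$ if $\iota_t=1$. Also $dZ^1=(1-\iota)\,dX^1+\iota\,dX^2$. Therefore $Z^1$ satisfies \eqref{eq:E} with the nondecreasing process $\int(1-\iota)\,dK^1+\int\iota\,dK^2$, which is carried by $\{Z^1=0\}$. The same argument applies to $Z^2$. Before $\rho$ we have $\eps(Z^1-Z^2)=-|D|\le0$.

For general $n$, apply this operation to the pairs of indices $(1,2),\dots,(n-1,n)$, and repeat the pass $n-1$ times. This sequence of comparisons sorts every list. Each operation keeps the initial values and only permutes the left limits, so (i) and (ii) remain valid throughout.
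\end{proof}

We next measure how far a solution is from being a function of its input. Let $\kappa(w,\cdot)$ be the conditional law of the path $X$ given $W=w$, and define the following functions of $w$:
\begin{gather*}
F_t(x)=\kappa(w,X_t\le x),\qquad S_t=\sup_{x\in\mathbb Q}F_t(x)(1-F_t(x)),\\
m_t=\inf\{x:\kappa(w,X_{t-}\le x)\ge1/2\}.
\end{gather*}
By Lemma \ref{lem:yw}, the process $\kappa(W,X_{t-}\le x)$ is a pointwise limit of left-continuous $\{\cG_t\}$-adapted processes. Hence the median $m$ is $\{\cG_t\}$-predictable. For fixed $t>0$ we have $F_t(m_t-)\le\frac12\le F_t(m_t)$ a.s., and so
\begin{equation}\label{eq:median}
\Prob(X_t\ne m_t\mid W)=F_t(m_t-)+1-F_t(m_t)\le4S_t .
\end{equation}
In particular, if $S_t=0$ a.s. for every $t>0$, then $X$ is $\{\cG_t\}$-adapted.

\begin{lemma}[Start from a nondegenerate point]\label{lem:local}
Suppose that $\sigma(0,x_0)\ne0$. There is $\delta>0$ such that, for every solution $X$ and every $s\in(0,\delta)$, the event $E_s=\{\sup_{v\le s}|X_v-x_0|<\delta\}$ belongs to $\cG_s$, and $X_s\1_{E_s}$ is $\cG_s$-measurable.
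\end{lemma}

\begin{proof}
It suffices to treat the label $U=0$. Choose $\delta\in(0,T)$ such that $|\sigma|\ge\delta$ on $O=\{(t,x):t\le\delta,\ |x-x_0|\le\delta\}$. Let $\vartheta=\beta\sigma/|\sigma|^2$ on $O$, and $\vartheta=0$ elsewhere. This function is bounded.

\emph{Step 1: zero drift.} Let $X^1,X^2$ be as in Lemma \ref{lem:tanaka}, both starting from $\xi$, with drifts that vanish before a stopping time $\tau$. We show that they agree on $[0,\tau]$. The continuous part of $K^1$ does not charge $\{D_{v-}>0\}$. In the notation \eqref{eq:yhk}, formula \eqref{eq:jump} gives $k\le0$ if $y>0$ and there is no crossing. At a crossing it gives $|k|+|D_v|=|y+h|\le|h|$. Taking expectations in \eqref{eq:tanaka} and using \eqref{eq:cross}, we obtain
\[
\E D^+_{t\wedge\tau}\le L\int_0^t\E|D_{v\wedge\tau}|\,dv .
\]
The same bound holds for $D^-$, and Gronwall's lemma proves the claim.

The equation with zero drift has a solution on some basis, by Lemma \ref{lem:compact}. Two copies of it that are conditionally independent given $W$ are solutions on a common basis, by Lemma \ref{lem:yw}, and so they coincide. Thus the solution is an adapted function of $W$. By Remark \ref{rem:law}, this function gives the unique solution on every basis.

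\emph{Step 2: the drift $\sigma\cdot\vartheta$.} By Step 1 and Girsanov's theorem, which leaves the compensator of $N$ unchanged, all solutions with this drift give the same law to $(W,X)$. Take two copies $X^1,X^2$ of such a solution, conditionally independent given $W$. Let $\rho$ be their first crossing, and apply Lemma \ref{lem:sort} with $\eps=1$. For $\varphi=\1_{(-\infty,x]}$,
\[
\varphi(Z^1_t)-\varphi(Z^2_t)\ge\1_{\{\varphi(X^1_t)\ne\varphi(X^2_t)\}}-2\cdot\1_{\{\rho\le t\}} .
\]
The left side has conditional mean zero given $W$, by uniqueness in law. Hence $S_t\le\Prob(\rho\le t\mid W)$. By \eqref{eq:rate} and \eqref{eq:median},
\[
\E S_t\le L\int_0^t\Prob(X^1_v\ne X^2_v)\,dv\le8L\int_0^t\E S_v\,dv .
\]
So $S_t=0$, and every solution with the drift $\sigma\cdot\vartheta$ is adapted to its input.

\emph{Step 3: localization.} Let $X$ solve \eqref{eq:E}, and put $\tau=\delta\wedge\inf\{t:|X_t-x_0|\ge\delta\}$. Let $\Prob'$ be the Girsanov measure under which $B'=B+\int_0^{\cdot\wedge\tau}\vartheta(v,X_v)\,dv$ is a Brownian motion. Let $X'$ be the solution with zero drift driven by $(\xi,B',N)$. By Step 1, $X'=X$ on $[0,\tau]$.

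Let $\Prob''$ be the Girsanov transform of $\Prob'$ under which $B''=B'-\int_0^\cdot\vartheta(v,X'_v)\,dv$ is a Brownian motion. The two densities cancel up to $\tau$. Thus $\Prob''=\Prob$ on $\cF_\tau$, and $B''=B$ on $[0,\tau]$. Under $\Prob''$, the process $X'$ has the drift $\sigma\cdot\vartheta$ and the input $W''=(\xi,0,B'',N)$. By Step 2, $X'_{\cdot\wedge s}=\Phi((W'')^s)$ for a Borel map $\Phi$.

The event $E_s$ is contained in $\{\tau\ge s\}$, belongs to $\cF_\tau$, and is unchanged if $X$ is replaced by $X'$ in its definition. On $E_s$ we therefore have $X_{\cdot\wedge s}=\Phi(W^s)$. So $E_s$ is a.s. contained in
\[
E'=\Big\{\sup_{v\le s}|\Phi(W^s)_v-x_0|<\delta\Big\}.
\]
The law of $W$ under $\Prob$ is that of $W''$ under $\Prob''$. Hence $\Prob(E')=\Prob''(E_s)=\Prob(E_s)$, and $E_s=E'$ a.s.
\end{proof}

\subsection{Adapted Solutions with Prescribed Marginals}

\begin{theorem}[Realization of a flow]\label{thm:real}
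Let $\lambda,\beta,\sigma,\gamma$ be as stated after \eqref{eq:E}. Suppose that \eqref{eq:E} has a solution with the flow $\mu$ on some basis. Consider any basis with a label $U$ such that
\begin{equation}\label{eq:atoms}
\sigma(0,x)\ne0\quad\text{for every atom $(x,u)$ of the law of }(\xi,U).
\end{equation}
On this basis, \eqref{eq:E} has a $\{\cG_t\}$-adapted solution with the flow $\mu$.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of a solution.} Let $\pi$ be the law of the input of the given basis. Let $\cS$ be the set of laws of $(W,X)$, where $X$ is a solution with the flow $\mu$ on any basis whose input has law $\pi$. This set is nonempty, because a label can be added to the given solution by sampling it conditionally on $\xi$.

Equation \eqref{eq:E} is a controlled equation with $A=[-1,1]$, $b=C(1+x)a$ and a fixed feedback. So $\cS$ is compact for weak convergence, by Lemmas \ref{lem:compact} and \ref{lem:feedback}(a). For $P\in\cS$ and bounded Borel $\varphi$, put
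\[
\kappa^P_t(\varphi)=\E^P[\varphi(X_t)\mid W]\in L^2(\pi).
\]
Uniformly in $P\in\cS$, we have
\begin{equation}\label{eq:equi}
\|\kappa^P_t(\varphi)\|\le\|\varphi\|_{L^2(\mu_t)},\qquad
\|\kappa^P_t(\varphi)-\kappa^P_s(\varphi)\|\le C\operatorname{Lip}(\varphi)|t-s|^{1/2}.
\end{equation}
Fix a countable dense set of times, and a countable set of Lipschitz functions bounded by one whose span is dense in $C_0(\Rp)$. Enumerate all pairs from these sets as $(t_j,\varphi_j)$, and let
\[
\Psi(P)=\big(2^{-j}\kappa^P_{t_j}(\varphi_j)\big)_{j\ge1}\in\ell^2(L^2(\pi)).
\]
Solutions have no fixed jump times. Testing against bounded continuous functions of $W$ therefore shows that $\Psi$ is continuous into the weak topology of this separable Hilbert space. Thus $\Psi(\cS)$ is weakly compact and metrizable.

By Lemma \ref{lem:dst}(a), there is $P\in\cS$ such that the norm, restricted to $\Psi(\cS)$, is weakly continuous at $\Psi(P)$. Weak convergence to $\Psi(P)$ within $\Psi(\cS)$ is then strong convergence. With \eqref{eq:equi}, this gives the following property.
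\begin{enumerate}[label=$(\ast)$]
\item If $P_k\in\cS$ and $\kappa^{P_k}_t(\varphi)\to\kappa^P_t(\varphi)$ weakly in $L^2(\pi)$ for all $t$ and all bounded Borel $\varphi$, then all these convergences are strong.
\end{enumerate}
From now on, $\kappa,F,S,m$ refer to this $P$. Steps 2--5 prove the following claim.

\medskip\noindent\emph{Claim.} Let $s\in[0,T)$ and $E\in\sigma(W^s)$. Suppose that the law of $W^s$ restricted to $E$ has no atoms, and that $X_s$ is a.s. a function of $W^s$ on $E$. Then $\bar S(t):=\int_ES_t\,d\pi=0$ for all $t\in(s,T]$.
\medskip

\emph{Step 2: four copies.} We may assume $\pi(E)>0$. Identify the input with the independent pair formed by $W^s$ and the noise increments after $s$. By Lemma \ref{lem:dst}(b), the values of $W^s$ on $E$ can be identified, up to null sets, with an interval carrying Lebesgue measure. Cut this interval into $2^k$ equal parts. Let $\theta_k$ exchange each odd part with the next even part by translation. Let it act as the identity outside $E$ and on the increments after $s$. Let $E_k\subset E$ correspond to the odd parts.

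Then $\theta_k$ is a $\pi$-preserving involution, $E$ is the disjoint union of $E_k$ and $\theta_kE_k$, and
\begin{equation}\label{eq:theta}
h\circ\theta_k\to h\quad\text{in }L^2(\pi),\qquad h\in L^2(\pi).
\end{equation}
Indeed, this is clear outside $E$, and on $E$ it is clear for the product of a continuous function on the interval with a bounded function of the increments. The general case follows by density.

Under a measure $Q_k$, draw $W$ from $\pi$. Given $W$, draw four independent paths: $X^1,X^2$ from $\kappa(W,\cdot)$, and $X^3,X^4$ from $\kappa(\theta_kW,\cdot)$. For $t\ge s$, the variable $(\theta_kW)^t$ is a function of $W^t$, and the two inputs have the same increments after $s$. By Lemma \ref{lem:yw} and Remark \ref{rem:law}, the four paths are solutions on $[s,T]$ with the same noise, in the filtration generated by them and $W$. On $E_k$, the values $X^1_s=X^2_s$ and $X^3_s=X^4_s$ are functions of $W^s$.

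\emph{Step 3: the direction of sorting.} Put $m'_t=m_t\circ\theta_k$. On $E_k$, set $\eps_s=1$ if $X^1_s\le X^3_s$, and $\eps_s=-1$ otherwise. Let $\eps$ change sign at each point $(t,z)$ of $N$ with $t>s$ and $z\in\cI(t,m_t,m'_t)$. The medians are predictable, so there are finitely many such points by \eqref{eq:rate}. Outside $E_k$, set $\eps=1$. Note that $\eps$ is a function of $W$ alone.

Call a time $t>s$ \emph{regular} if
\[
X^1_{t-}=X^2_{t-}=m_t\quad\text{and}\quad X^3_{t-}=X^4_{t-}=m'_t .
\]
The regular times form a predictable set. Let $\rho$ be the first irregular time at which $\eps$ changes sign or one of the six pairs crosses. Then the hypotheses of Lemma \ref{lem:sort} hold on $E_k$. Indeed, at an irregular time before $\rho$ there is neither a crossing nor a change of sign. At a regular time, a pair with distinct left limits is located at $m_t$ and $m'_t$, so it crosses exactly when $\eps$ changes sign.

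Each of the seven kinds of events that define $\rho$ has intensity at most $L$. Since $E=E_k\cup\theta_kE_k$, \eqref{eq:median} gives
\begin{equation}\label{eq:rho}
\begin{aligned}
Q_k(E_k,\ \rho\le t)&\le7L\int_s^tQ_k(E_k,\ v\text{ is irregular})\,dv\\
&\le14L\int_s^tP(E,\ X_v\ne m_v)\,dv\le56L\int_s^t\bar S(v)\,dv .
\end{aligned}
\end{equation}

\emph{Step 4: the perturbed law.} The event $E_k$ is known at time $s$. On $E_k$ and after $s$, let $Z^1,\dots,Z^4$ be given by Lemma \ref{lem:sort}, applied under $Q_k(\,\cdot\mid E_k)$. Before $s$, and outside $E_k$, put $Z^i=X^i$. Consider the four pairs
\[
(W,Z^1),\quad(W,Z^2),\quad(\theta_kW,Z^3),\quad(\theta_kW,Z^4).
\]
Up to time $s$, each has the same law as $(W,X)$ under $P$. After $s$, each is a solution in the filtration of Step 2. Hence each is a solution on $[0,T]$ in its own filtration, with input law $\pi$. Let $P_k$ be the average of their four laws. It is the law of a solution, obtained by choosing one of the four at time zero. Its flow is $\mu$, because $(Z^i_t)_i$ is a permutation of $(X^i_t)_i$. Thus $P_k\in\cS$.

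Fix $t$ and a bounded Borel $\varphi$, and put
\[
\alpha_k=\E^{Q_k}\Big[\sum_{i=1,2}\big(\varphi(Z^i_t)-\varphi(X^i_t)\big)\Bigm|W\Big].
\]
This function is bounded uniformly in $k$, and vanishes outside $E_k$. The same expression with $i=3,4$ equals $-\alpha_k$. Therefore
\[
\kappa^{P_k}_t(\varphi)-\kappa^P_t(\varphi)=\tfrac14(\alpha_k-\alpha_k\circ\theta_k).
\]
The inner product of the right side with $h\in L^2(\pi)$ is $\frac14\langle\alpha_k,h-h\circ\theta_k\rangle$, which tends to zero by \eqref{eq:theta}. By $(\ast)$, the convergence is strong. Since $\alpha_k$ and $\alpha_k\circ\theta_k$ have disjoint supports,
\begin{equation}\label{eq:alpha}
\alpha_k\to0\quad\text{in }L^2(\pi).
\end{equation}

\emph{Step 5: proof of the claim.} Take $t>s$ and $\varphi=\1_{(-\infty,x]}$, and let
\[
\Upsilon=\eps_t\big(\varphi(Z^1_t)+\varphi(Z^2_t)-\varphi(Z^3_t)-\varphi(Z^4_t)\big).
\]
Because $\eps_t$ is a function of $W$, \eqref{eq:theta} and \eqref{eq:alpha} give
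\[
\E^{Q_k}[\Upsilon\mid W]=2\eps_t\big(\alpha_k+F_t(x)-F_t(x)\circ\theta_k\big)\to0\quad\text{in }L^2(\pi).
\]
On $E_k\cap\{t<\rho\}$ the four values are sorted. If $j$ of them are at most $x$, then $\Upsilon=\min(j,4-j)$. Since always $\Upsilon\ge-2$, we have on $E_k$
\[
\Upsilon+3\cdot\1_{\{\rho\le t\}}\ge\1_{\{\varphi(X^1_t)\ne\varphi(X^2_t)\}}\vee\1_{\{\varphi(X^3_t)\ne\varphi(X^4_t)\}} .
\]
Condition on $W$. On $E_k$, both $2F_t(x)(1-F_t(x))$ and its composition with $\theta_k$ are at most
\[
3Q_k(\rho\le t\mid W)+\big|\E^{Q_k}[\Upsilon\mid W]\big| .
\]
Take the maximum over $x$ in a finite set $\Lambda\subset\mathbb Q$, integrate both bounds over $E_k$, and add them. Letting $k\to\infty$ and using \eqref{eq:rho}, we get
\[
\int_E\max_{x\in\Lambda}F_t(x)(1-F_t(x))\,d\pi\le168L\int_s^t\bar S(v)\,dv .
\]
As $\Lambda$ increases to $\mathbb Q$, the left side increases to $\bar S(t)$. Gronwall's lemma proves the claim.

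\emph{Step 6: conclusion.} Fix $t>0$. Apply the claim with $s=0$ to the event that $(\xi,U)$ is not an atom of its law. It gives $S_t=0$ a.s. on this event.

Now let $(x_0,u_0)$ be one of the countably many atoms. By \eqref{eq:atoms} and Lemma \ref{lem:local}, the claim applies to $E_s$ for small $s>0$; the law of $W^s$ has no atoms because $W^s$ contains a Brownian path. By right continuity, the events $E_s$ increase, as $s\downarrow0$, to an event containing $\{\xi=x_0\}$. Hence $S_t=0$ a.s. there too.

Thus $X$ is $\{\cG_t\}$-adapted under $P$. Remark \ref{rem:law} transfers it to the given basis.
\end{proof}

\subsection{Existence of an Optimal Relaxed Control on a Prescribed Basis}

\begin{theorem}[Optimal feedback control on a prescribed basis]\label{thm:main}
Assume \textnormal{(A.1)--(A.4)}. There are a flow $\mu^*$ and a Borel map $\hat q:[0,T]\times\Rp\to\cP(A)$ with the following properties.
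\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Every basis that satisfies \eqref{eq:N} carries a relaxed control $r^*$, with the flow $\mu^*$ and the feedback $\hat q$, such that
\[
J(r^*)=\inf_{r\in\cR}J(r).
\]
This control is adapted to $(\xi,U,B,N)$ for a suitable label $U$. In particular, this applies whenever $\cF_0$ has no atoms.
\item If $\sigma(0,x,\lambda)\ne0$ at every atom $x$ of $\lambda$, then every basis carries such a control that is strong.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{lem:compact}, applied to a minimizing sequence, gives a control with cost $V$. By Lemma \ref{lem:feedback}(b), we may assume that it has a feedback $\hat q$. Let $\mu^*$ be its flow. Its state solves \eqref{eq:E} with the coefficients
\[
\beta(t,x)=\int_Ab(t,x,\mu^*_t,a)\,\hat q(t,x)(da),\qquad\sigma(t,x,\mu^*_t),\qquad\gamma(t,x,\mu^*_t,z).
\]
These satisfy the hypotheses of Theorem \ref{thm:real}, because $\mu^*$ is continuous. Conversely, any solution $X$ of this equation with the flow $\mu^*$ satisfies \eqref{eq:state} with $q_t=\hat q(t,X_{t-})$, and has cost $V$ by Proposition \ref{prop:cost}. Since $\mu_0^*=\lambda$, it remains to choose a label that satisfies \eqref{eq:atoms}.

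For (b), take $U=0$. For (a), take $U=0$ on the union of the atoms of $\cF_0$. On the complement, $(\cF_0,\Prob)$ is atomless, so $U$ can be chosen with an atomless distribution there. If $(x,u)$ is an atom of the law of $(\xi,U)$, then $\xi=x$ on some atom of $\cF_0$. So $\sigma(0,x,\lambda)\ne0$ by \eqref{eq:N}.
\end{proof}

\begin{remark}
By Remark \ref{rem:compare}, part \textnormal{(a)} contains \cite[Theorem 3.1]{LW}. The closed-loop equation may have other solutions, with other flows and larger costs. No uniqueness is asserted.
\end{remark}

\begin{corollary}[Problems without dependence on the law]\label{cor:classical}
Assume \textnormal{(A.1)--(A.4)}, and suppose that $b,\sigma,\gamma,f,c,g$ do not depend on $\mu$. Then every basis carries a strong relaxed control with the feedback $\hat q$ and cost $V$.
\end{corollary}

\begin{proof}
Enlarge the basis by an independent uniform label $U$. Condition \eqref{eq:atoms} is then void. The preceding proof gives an optimal state $X=\Phi(\xi,U,B,N)$, adapted to $\{\cG_t\}$. By Fubini's theorem, for a.e. $u$ the process $X^u=\Phi(\xi,u,B,N)$ is adapted to $(\xi,B,N)$ and satisfies $\E\sup_t(X^u_t)^2<\infty$.

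For a.e. $u$ it also solves the closed-loop equation. Indeed, along a subsequence the sums $M^{(l)}_t$ from the proof of Lemma \ref{lem:compact} converge a.s., at a countable dense set of times, to the stochastic integrals for $X$. For fixed $u$, they converge in $L^2$ to those for $X^u$.

We obtain strong controls $r^u$ with $J(r^u)\ge V$ and $\int_0^1J(r^u)\,du=V$. Hence almost every $r^u$ is optimal.
\end{proof}

\subsection{Existence of a Strict Optimal Control}

\begin{corollary}[Strict optimal feedback]\label{cor:strict}
Under \textnormal{(A.1)--(A.5)}, Theorem \ref{thm:main} and Corollary \ref{cor:classical} hold with $\hat q(t,x)=\delta_{\hat u(t,x)}$ for a Borel map $\hat u:[0,T]\times\Rp\to A$.
\end{corollary}

\begin{proof}
Evaluate $b$ and $f$ at $(t,x,\mu^*_t)$. The set in (A.5) is closed and convex, so it contains $(\int b\,d\hat q,\int f\,d\hat q)$. Hence the Borel set
\[
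\Big\{(t,x,a):\ b(a)=\int b\,d\hat q(t,x),\ \ f(a)\le\int f\,d\hat q(t,x)\Big\}
\]
has nonempty compact sections. Let $\hat u$ be a Borel selector, given by Lemma \ref{lem:dst}(c). Replacing $\hat q$ by $\delta_{\hat u}$ leaves the state equation unchanged and does not increase the cost.
\end{proof}

\subsection{Necessity of the Condition on the Basis}

\begin{theorem}[Necessity of \eqref{eq:N}]\label{thm:sharp}
Let $\lambda$, $\sigma=\sigma(t,x)$ and $\gamma=\gamma(t,x,z)$ satisfy \textnormal{(A.1)--(A.3)}. Suppose that $\sigma$ is Lipschitz in $(t,x)$ and that $\nu$ is finite. Consider a basis that violates \eqref{eq:N}. Then there are $A$, $b$ and $f$, with $c=g=0$, such that \textnormal{(A.1)--(A.5)} hold and the infimum of $J$ over the relaxed controls on this basis equals $V$ but is not attained.
\end{theorem}

\begin{proof}
There is an atom $G$ of $\cF_0$ on which $\xi$ equals a constant $x_0$ with $\sigma(0,x_0)=0$. Put $\Omega_0=\{\xi=x_0\}$, and take
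\[
A=[1,2],\qquad b(t,x,a)=a+\int_{R_0}\gamma(t,x,z)\,\nu(dz),\qquad\psi(y)=(y\vee1)\wedge2 .
\]
For a relaxed control and $t>0$, write
\[
\bar a_t=\frac1t\int_0^t\!\int_Aa\,q_s(da)\,ds\in[1,2],\qquad\eta_t=\frac{X_t-x_0}{t}.
\]

\emph{Step 1: small times.} Let $\tau$ be the time of the first point of $N$. Put $M_t=\1_{\Omega_0}\int_0^{t\wedge\tau}\sigma(s,X_s)\,dB_s$ and $M^*_t=\sup_{s\le t}|M_s|$. On $\Omega_0\cap\{t<\tau\}$, \eqref{eq:sk} gives $|X_t-x_0-t\bar a_t|\le2M^*_t$, and so $|\sigma(t,X_t)|\le C(t+M^*_t)$. Doob's inequality and Gronwall's lemma yield $\E(M^*_t)^2\le Ct^3$. Since $\Prob(\tau\le t)\le Ct$,
\begin{equation}\label{eq:small}
\E\big[1\wedge|\eta_t-\bar a_t|;\ \Omega_0\big]\le C\sqrt t .
\end{equation}
By \eqref{eq:mom}, for every $R>0$,
\[
\Prob(\xi\ne x_0,\ |\eta_t|\le R)\le\Prob(0<|\xi-x_0|\le Rt+t^{1/4})+C\sqrt t .
\]
Consequently, for every Lipschitz $\varphi$ with compact support,
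\begin{equation}\label{eq:blow}
\E\varphi(\eta_t)-\E[\varphi(\bar a_t);\Omega_0]\to0\quad\text{as }t\downarrow0,\text{ uniformly over }\cR .
\end{equation}
If $q_v=\delta_{\psi(\eta_v)}$ for a.e. $v\in(s,t)$, then $\frac{d}{dv}\bar a_v=(\psi(\eta_v)-\psi(\bar a_v))/v$ there. In that case \eqref{eq:small} gives
\begin{equation}\label{eq:var}
\E\Big[\int_s^t|d\bar a_v|;\ \Omega_0\Big]\le C\sqrt t .
\end{equation}

\emph{Step 2: the cost.} On the given basis, for large $n$, let $\chi_n$ be a function of $B_{1/n^2}$ that is uniform on $[1,2]$. Let $r^n$ use the action $1$ up to time $n^{-2}$, then $\chi_n$ up to time $n^{-1}$, and $\psi(\eta_{t-})$ afterwards. This control exists on the basis: between the finitely many points of $N$, its state is a reflected diffusion with Lipschitz coefficients.

We have $|\bar a_{1/n}-\chi_n|\le1/n$. By \eqref{eq:var}, $\E[|\bar a_t-\chi_n|;\Omega_0]\le1/n+C\sqrt t$ for $t\ge1/n$. By Lemma \ref{lem:compact}, the flows of $r^n$ converge uniformly, along a subsequence, to a continuous flow $\bar\mu$. Since $\chi_n$ is independent of $\Omega_0$, \eqref{eq:blow} gives
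\begin{equation}\label{eq:target}
\lim_{t\downarrow0}\int\varphi\Big(\frac{x-x_0}{t}\Big)\bar\mu_t(dx)=\Prob(\Omega_0)\int_1^2\varphi(y)\,dy .
\end{equation}
Define
\[
f(t,x,\mu,a)=t\,\Big|a-\psi\Big(\frac{x-x_0}{t}\Big)\Big|+\cW_2(\mu,\bar\mu_t),
\]
with the first term equal to zero at $t=0$. The function $f$ is continuous, nonnegative and convex in $a$, and $b$ is affine in $a$. Thus (A.1)--(A.5) hold. Along the subsequence, $J(r^n)\to0$. So both $V$ and the infimum on the given basis are zero.

\emph{Step 3: nonattainment.} Suppose that a control on this basis has zero cost. Then its flow is $\bar\mu$, and $q_t=\delta_{\psi(\eta_t)}$ a.e. By \eqref{eq:var} with $s=0$, the limit $\bar a_{0+}$ exists a.s. on $\Omega_0$. It is $\cF_0$-measurable, because the filtration is right-continuous. By \eqref{eq:blow} and \eqref{eq:target}, its conditional law given $\Omega_0$ is uniform on $[1,2]$. But it is constant on the atom $G\subset\Omega_0$, a contradiction.
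\end{proof}

\begin{remark}
Take $d=1$, $\sigma(t,x)=t$, $\gamma=0$, a deterministic initial state and the filtration of the noise. The resulting problem satisfies Assumptions 1--4 of \cite{LW}, and its diffusion coefficient is positive at every positive time. Yet it has no strong optimal control. Thus the condition at time zero in Theorem \ref{thm:main}\textnormal{(b)} cannot be replaced by nondegeneracy at all later times.
\end{remark}

\appendix
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}
\section{Auxiliary Theorems}

\begin{lemma}[Aldous' criterion \cite{Aldous}]\label{lem:aldous}
Let $Y^n$ be adapted real c\`adl\`ag processes with $\sup_n\E\sup_t|Y^n_t|<\infty$. Suppose that $\E|Y^n_{(\tau+\delta)\wedge T}-Y^n_\tau|^2\le C\delta$ for all $n$, all $\delta>0$ and all stopping times $\tau\le T$. Then $(Y^n)$ is tight in $D([0,T],\R)$.
\end{lemma}

\begin{lemma}[Coupling over the input, after \cite{YW}]\label{lem:yw}
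If $X$ is an adapted c\`adl\`ag process on a basis, then the conditional law of $X_{\cdot\wedge t}$ given $W$ is $\cG_t$-measurable. Conversely, let $X^1,\dots,X^n$ be conditionally independent given $W$, each with this property at time $t$. Then the noise increments after $t$ are independent of $(W^t,X^1_{\cdot\wedge t},\dots,X^n_{\cdot\wedge t})$.
\end{lemma}

\begin{proof}
The input consists of $W^t$ and the increments after $t$, which are independent of $W^t$. So the conditional law of a variable $Z$ given $W$ depends only on $W^t$ if and only if these increments are independent of $(W^t,Z)$. For the converse statement, the joint conditional law is a product of $\cG_t$-measurable kernels.
\end{proof}

\begin{lemma}[{\cite[Theorems 24.14, 17.41 and 18.18]{Kechris}}]\label{lem:dst}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item A real lower semicontinuous function on a nonempty compact metric space has a point of continuity.
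\item A standard Borel space with an atomless probability measure is isomorphic to $[0,1]$ with Lebesgue measure.
\item Let $Z$ be a standard Borel space and $A$ a compact metric space. A Borel subset of $Z\times A$ whose sections are all nonempty and compact contains the graph of a Borel map $Z\to A$.
\end{enumerate}
\end{lemma}

\end{document}
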